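# Exponential vs. Non-Exponential Families: The Limits of Sequential Normalized Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotłowski and Grünwald (2011) proved that sequential normalized maximum likelihood (SNML), which looks one outcome ahead, has worst-case regret at most $(k/2)\log n+O(1)$ on compact convex sets of natural parameters of a $k$-dimensional exponential family. We show that the exponential structure is necessary. For every smooth $k$-parameter model with compact convex parameter set that does not lie in a $k$-dimensional exponential family, the constant in front of $\log n$ exceeds $k/2$. This remains true if the forecaster plays NML with any nondecreasing horizon of order $t$ in round $t$. A horizon of $t\log t$ restores the constant $k/2$, provided the log-likelihood has bounded derivatives. On finite alphabets, with probabilities bounded away from zero, the converse for SNML needs only a continuous one-to-one parameterization. There we also show that the regret of SNML is governed by the modulus of continuity of the maximum likelihood estimator. It can be linear, or of any polynomial order between logarithmic and linear, already for one-parameter models on three letters.

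## 1 Introduction

In on-line density estimation a forecaster announces a distribution $P(\cdot\mid x^{t-1})$, sees the outcome $x_t$, and pays $-\log P(x_t\mid x^{t-1})$. Its *regret* is its total loss minus that of the best distribution in a model $\mathcal P$. For a known horizon $n$, the worst-case regret is minimized by the *normalized maximum likelihood* (NML) strategy (Shtarkov, 1987). For smooth compact models with $k$ parameters its regret grows as $\frac k2\log n$, whether or not the model is an exponential family (Rissanen, 1996).

The *sequential* NML strategy (SNML) of Rissanen and Roos (2007) treats every round as the last. Kotłowski and Grünwald (2011, Theorem 4) proved that it has regret at most $\frac k2\log n+O(1)$ on compact convex sets of natural parameters of a regular exponential family. They concluded that little is lost by looking only one step ahead. SNML is defined for general models, and the minimax rate is the same for all smooth ones. It is therefore natural to try to extend their theorem to curved families, location families or mixtures.

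We show that this is impossible, even with a long lookahead. Suppose that in round $t$ the forecaster plays NML for a horizon $\tau_t\ge t$, nondecreasing in $t$. SNML is the case $\tau_t=t$. Our main result (Theorem 1, Section 3) says that for *every* smooth model that does not lie in a $k$-dimensional exponential family, there are $\gamma>0$ and a data sequence on which
$$\tau_t\le\Lambda t\ \text{ for all }t\quad\Longrightarrow\quad\text{regret}\ \ge\ \Big(\frac k2+\frac{\gamma}{\Lambda^2}\Big)\log n\ \text{ for all large }n.$$
The threshold is sharp. If the log-likelihood has bounded derivatives, then every schedule with $\tau_t/t\to\infty$ and $\tau_t=t^{1+o(1)}$ achieves $(\frac k2+o(1))\log n$ on all sequences (Theorem 2). Thus one step of lookahead suffices in the setting of Kotłowski and Grünwald, whereas outside exponential families no fixed multiple of the past suffices.

The loss can be much larger than a constant factor. For an arbitrary compact set of positive distributions on a finite alphabet, we bound the regret of SNML from both sides by the modulus of continuity of the maximum likelihood (ML) estimator (Theorem 3). The regret is $O(\log n)$ exactly when the estimator is Lipschitz, and linear exactly when it is not unique. In one example SNML has linear regret while the ML ("follow the leader") strategy has logarithmic regret, which reverses their ranking in exponential families. Finally, on finite alphabets we prove the converse for SNML assuming only continuity of the parameterization (Theorem 4).

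**Related Work** SNML is closely related to the last-step minimax algorithm of Takimoto and Warmuth (2000), and NML conditioned on the past is treated by Grünwald (2007). Hedayati and Bartlett (2017) showed that SNML is *exactly* minimax if and only if it is exchangeable. Bartlett et al. (2013) found the three one-dimensional exponential families in which this happens. Those results concern exact optimality, which fails even for the Bernoulli family, and they do not bound the rate of the regret from below.

The closest work is by Takeuchi and Barron (2024). They show that Bayes mixtures over a non-exponential family miss the minimax regret in the *constant* term, because observed and expected Fisher information can differ. We exploit the same discrepancy, which is the statistical curvature of Efron (1975). For SNML it affects the leading term. The use of misspecified i.i.d. data to obtain a lower bound follows Grünwald and de Rooij (2005). Section 6 adapts an argument of Federer (1959) and uses a theorem of Lytchak (2005).

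Section 2 fixes the notation. Section 3 treats smooth models, and Section 4 arbitrary models on finite alphabets. Section 5 contains examples, Section 6 proves the converse without smoothness, and Section 7 concludes.

## 2 Notation and Definitions

### 2.1 Models

A model $\mathcal P=\{P_\theta:\theta\in\Theta_0\}$ consists of positive densities on $\mathcal X$ with respect to a $\sigma$-finite measure $dx$, extended to sequences by independence. We write $\ell_\theta=\log P_\theta$. The model *lies in a $k$-dimensional exponential family* if there are $\phi:\mathcal X\to\mathbb R^k$ and $h$ such that each member is almost everywhere of the form $e^{\eta^\top\phi(x)-\psi(\eta)}h(x)$.

We call the model *smooth* if the following conditions hold.

1. $\Theta_0\subset\mathbb R^k$ is compact and convex with nonempty interior, and different parameters give different distributions.
2. For each $x$, $\ell_\theta(x)$ is $C^3$ in $\theta$ on a neighborhood of $\Theta_0$. The envelopes
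$$\bar P(x)=\max_{\theta\in\Theta_0}P_\theta(x),\qquad G(x)=1+\max_{\theta\in\Theta_0}\sum_{i=1}^3\|\nabla^i\ell_\theta(x)\|$$
satisfy $\int\bar PG^j\,dx<\infty$ for every $j$.
3. The Fisher information $I(\theta)=\mathbb E_\theta[\nabla\ell_\theta\nabla\ell_\theta^\top]$ is positive definite on $\Theta_0$.

Condition 2 permits differentiation under the integral, so $\mathbb E_\theta\nabla\ell_\theta=0$ and $\mathbb E_\theta\nabla^2\ell_\theta=-I(\theta)$. It allows unbounded data. On a finite alphabet $G$ is bounded.

Fix an interior point $\theta^\circ$. For a distribution $Q$ with $\mathbb E_QG<\infty$, let $L_Q(\theta)=\mathbb E_Q[\ell_\theta-\ell_{\theta^\circ}]$. We write $L_{x^t}$ when $Q$ is the empirical distribution of $x^t$, and $K_\theta$ when $Q=P_\theta$. On functions vanishing at $\theta^\circ$ we use the norm
$$\|L\|_*=\max_{\Theta_0}\big(\|\nabla L\|+\|\nabla^2L\|\big).$$
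Then $\|L_Q\|_*\le\mathbb E_QG$ and $\|L_Q-L_{Q'}\|_*\le\int|Q-Q'|G\,dx$. In particular, $\theta\mapsto K_\theta$ is continuous.

We say that $L$ is *regular at $\theta^*$ with curvature $A$* if $\theta^*$ is its only maximizer on $\Theta_0$ and $A=-\nabla^2L(\theta^*)$ is positive definite. Up to an additive constant, $-K_\theta$ is the KL divergence $D(\theta\|\cdot)$. Hence $K_\theta$ is regular at $\theta$ with curvature $I(\theta)$.

### 2.2 Sequential Prediction

Let $M(x^n)=\max_\theta P_\theta(x^n)$. The regret of a strategy $P$ and its worst case are
$$\mathcal R(P;x^n)=\log M(x^n)-\log P(x^n),\qquad\mathcal R(P;n)=\sup_{x^n}\mathcal R(P;x^n).$$
For $T\ge t$ put
$$S_T(x^t)=\int M(x^tz^{T-t})\,dz^{T-t}.$$
Then $S_T(x^t)\ge S_t(x^t)=M(x^t)$, and the minimax regret is $\log S_n(\emptyset)$.

A *schedule* is a nondecreasing sequence of integers $\tau_t\ge t$, with $\tau_0=0$. It defines the strategy
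$$P_\tau(x_t\mid x^{t-1})=\frac{S_{\tau_t}(x^t)}{S_{\tau_t}(x^{t-1})},$$
which is the prediction of NML with horizon $\tau_t$. The schedule $\tau_t=t$ gives $P_{\rm SNML}$. Its regret telescopes:
$$\mathcal R(P_{\rm SNML};x^n)=\sum_{t=0}^{n-1}\Delta(x^t),\qquad\text{where}\quad\Delta(x^t)=\log\frac{S_{t+1}(x^t)}{M(x^t)}.\tag{1}$$
We always have $0\le\Delta\le\log\int\bar P\,dx$.

## 3 Regret Bounds for Smooth Models

Throughout this section the model is smooth. We first reduce every schedule to the one-step quantity $\Delta$, evaluated on an imagined continuation of the data. Given $x^t$ and $T\ge t$, let $\nu$ be the distribution of $z=z^{T-t}$ with density $M(x^tz)/S_T(x^t)$, and let
$$r_T(x^t)=\log\mathbb E_\nu\,e^{\Delta(x^tz)}\ \ge 0.$$

**Proposition 1** *For every schedule,*
$$\mathcal R(P_\tau;x^n)=\sum_{t=0}^{n-1}\ \sum_{T=\tau_t}^{\tau_{t+1}-1}r_T(x^t)\ -\sum_{T=n}^{\tau_n-1}r_T(x^n).\tag{2}$$

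**Proof:** We have $S_{T+1}(x^t)=\int M(x^tz)e^{\Delta(x^tz)}dz$, so $r_T(x^t)=\log\big(S_{T+1}(x^t)/S_T(x^t)\big)$. Regrouping the factors of $P_\tau(x^n)$ and using $S_0(\emptyset)=1$ gives
$$\mathcal R(P_\tau;x^n)=\sum_{t=0}^{n-1}\log\frac{S_{\tau_{t+1}}(x^t)}{S_{\tau_t}(x^t)}-\log\frac{S_{\tau_n}(x^n)}{S_n(x^n)}.$$
Each logarithm is the corresponding sum over $T$ in (2). ■

Next we evaluate $\Delta$.

**Proposition 2** *Let $y_j$ be data sequences of lengths $T_j\to\infty$ with $\|L_{y_j}-L\|_*\to0$, where $L$ is regular at $\theta^*$ with curvature $A$. Then*
$$\limsup_j\,T_j\Delta(y_j)\le\tfrac12\mathrm{Tr}\big(I(\theta^*)A^{-1}\big).$$
*If $\theta^*$ is an interior point, then $T_j\Delta(y_j)$ converges to the right-hand side.*

**Proof:** Let $\hat\theta_j$ maximize $L_{y_j}$, so that $\hat\theta_j\to\theta^*$. Write $\delta=\theta-\hat\theta_j$ and $w_j(\theta)=L_{y_j}(\hat\theta_j)-L_{y_j}(\theta)$. Since $\Theta_0$ is convex, $\nabla L_{y_j}(\hat\theta_j)^\top\delta\le0$ on $\Theta_0$.

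Fix $\epsilon\in(0,1)$. By Taylor's theorem there is a neighborhood of $\theta^*$ in $\Theta_0$ on which, for large $j$,
$$w_j(\theta)\ge\tfrac{1-\epsilon}2\,\delta^\top A\delta.\tag{3}$$
Outside this neighborhood $w_j$ is eventually bounded below by a positive constant. Hence $w_j(\theta)\ge c\|\delta\|^2$ on all of $\Theta_0$, for some $c>0$ and all large $j$. If $\theta^*$ is interior, the gradient at $\hat\theta_j$ eventually vanishes, and we also have $w_j(\theta)\le\frac{1+\epsilon}2\delta^\top A\delta$ near $\theta^*$.

Define
$$D_j(x)=\max_\theta\big\{\ell_\theta(x)-\ell_{\hat\theta_j}(x)-T_jw_j(\theta)\big\}.$$
Then
$$T_j\big(e^{\Delta(y_j)}-1\big)=\int P_{\hat\theta_j}(x)\,T_j\big(e^{D_j(x)}-1\big)\,dx.\tag{4}$$
The expression in braces is at most $G\|\delta\|-cT_j\|\delta\|^2$. Therefore $0\le D_j\le G^2/(4cT_j)$, and the maximum is attained at some $\|\delta\|\le G/(cT_j)$. Since $e^D-1\le De^D$ and $P_{\hat\theta_j}e^{D_j}\le\bar P$, the integrand in (4) is at most the integrable function $\bar PG^2/(4c)$.

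Fix $x$ and put $s=\nabla\ell_{\theta^*}(x)$. Expanding $\ell_\theta(x)$ to first order, using (3), and letting $\epsilon\to0$ gives $\limsup T_jD_j(x)\le\frac12s^\top A^{-1}s$. In the interior case the choice $\delta=A^{-1}s/T_j$ gives the matching lower bound. Both claims now follow from (4), by Fatou's lemma and dominated convergence, because $\mathbb E_{\theta^*}[s^\top A^{-1}s]=\mathrm{Tr}(I(\theta^*)A^{-1})$. ■

The following lemma says that the imagined continuation resembles a sample from a member of the model that fits the past well.

**Lemma 1** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for all $T\ge1$, $t\le T$ and $x^t$. With $\nu$-probability at least $1-C_\epsilon T^{-2}$, there is $\theta\in\Theta_0$ with*
$$P_\theta(x^t)\ge e^{-\epsilon T}M(x^t)\qquad\text{and}\qquad\big\|TL_{x^tz}-tL_{x^t}-(T-t)K_\theta\big\|_*\le\epsilon T.\tag{5}$$

**Proof:** We may assume that $T$ is large. Cover $\Theta_0$ by $O(T^k)$ nonempty compact cells $W\subset\Theta_0$ of diameter at most $1/T$. Let $\theta_W$ maximize $P_\theta(x^t)$ over $W$, and let $\bar P_W=\max_{\theta\in W}P_\theta$. Since $\|\nabla P_\theta\|\le\bar PG$,
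$$P_{\theta_W}\le\bar P_W\le P_{\theta_W}+\bar PG/T.$$
So $\bar P_W$ has mass in $[1,1+C/T]$. Its normalization $Q_W$ satisfies $Q_W\le\bar P$ and $\|L_{Q_W}-K_{\theta_W}\|_*=O(1/T)$.

Assign each $z$ to the first cell that contains a maximizer of $P_\theta(x^tz)$. We show that (5) holds with $\theta=\theta_W$, except on a set of small probability. For $z$ assigned to $W$, the inequality $S_T(x^t)\ge M(x^t)$ gives
$$\nu(z)\le\frac{P_{\theta_W}(x^t)}{M(x^t)}\prod_i\bar P_W(z_i)\le e^C\,\frac{P_{\theta_W}(x^t)}{M(x^t)}\prod_iQ_W(z_i).$$
The cells that violate the first inequality in (5) thus have total probability $O(T^ke^{-\epsilon T})$.

For the other cells, it suffices to show that if the $z_i$ are i.i.d. from $Q_W$, then
$$\Pr\big\{(T-t)\|L_z-L_{Q_W}\|_*>\epsilon T/2\big\}=O(T^{-k-2}),\tag{6}$$
uniformly in $W$ and $t$. All moments of $G$ under $Q_W$ are bounded uniformly in $W$. Hence for $|g|\le G$, the moment of order $2(k+2)$ of $\sum_i(g(z_i)-\mathbb Eg)$ is $O(T^{k+2})$. By Markov's inequality, this sum exceeds a fixed multiple of $T$ in absolute value with probability $O(T^{-k-2})$.

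Apply this to $g=G$, and to the entries of $\nabla\ell_{\theta'}$ and $\nabla^2\ell_{\theta'}$ for $\theta'$ in a finite net of $\Theta_0$. The bound for $G$ shows that the gradient and Hessian of $(T-t)(L_z-L_{Q_W})$ are $O(T)$-Lipschitz. A net whose mesh depends only on $\epsilon$ and the model therefore gives (6). ■

If $L_Q$ is regular at $\theta^*$ with curvature $J$, we write $I=I(\theta^*)$ and
$$f_Q(u)=\mathrm{Tr}\Big(I\,\big[uJ+(1-u)I\big]^{-1}\Big),\qquad 0\le u\le1.$$

**Proposition 3** *Let $T_j\to\infty$, and let $y_j$ be data sequences of lengths $t_j\le T_j$.*

*(i) Suppose that $t_j/T_j\to u>0$ and $\|L_{y_j}-L_Q\|_*\to0$, where $L_Q$ is regular at an interior point $\theta^*$. Then $T_jr_{T_j}(y_j)\to f_Q(u)/2$.*

*(ii) Suppose that $t_j/T_j\to0$ and that $\|L_{y_j}\|_*$ is bounded, or that every $y_j$ is empty. Then $\limsup T_jr_{T_j}(y_j)\le k/2$.*

**Proof:** Let $\epsilon_j\to0$ so slowly that $C_{\epsilon_j}T_j^{-2}=o(1/T_j)$. Call a continuation *good* if it satisfies (5) with $\epsilon=\epsilon_j$. Since $\Delta$ is bounded, the other continuations contribute $o(1/T_j)$ to $\mathbb E_\nu[e^\Delta-1]$. It therefore suffices to prove the claims for $T_j\Delta(y_jz_j)$, for an arbitrary choice of good $z_j$. Let $\theta_j$ be the corresponding parameters in (5).

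In case (i), the first inequality in (5) says that $\theta_j$ maximizes $L_{y_j}$ up to $\epsilon_jT_j/t_j\to0$. Hence $\theta_j\to\theta^*$. By the second inequality,
$$L_{y_jz_j}\to uL_Q+(1-u)K_{\theta^*}.$$
This limit is regular at $\theta^*$ with curvature $uJ+(1-u)I$, so Proposition 2 applies.

In case (ii), every subsequence has a further subsequence along which $\theta_j$ converges to some $\theta'$. Along it $L_{y_jz_j}\to K_{\theta'}$, and Proposition 2 gives the bound $\frac12\mathrm{Tr}\big(I(\theta')I(\theta')^{-1}\big)=k/2$. ■

It remains to find, in every non-exponential model, a distribution $Q$ with $f_Q>k$. We state the geometric step in a form that also serves in Section 6.

**Lemma 2** *Let $b_0,\dots,b_k$ be locally Lipschitz maps from a connected open set $U\subset\mathbb R^k$ into a Hilbert space, linearly independent at every point. Suppose that at almost every $\theta$ they are differentiable, with all partial derivatives in $V_\theta=\mathrm{span}\{b_0(\theta),\dots,b_k(\theta)\}$. Then $V_\theta$ does not depend on $\theta$.*

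**Proof:** Let $\Phi$ be the operator with columns $b_0,\dots,b_k$. The orthogonal projector onto $V_\theta$ is $\Gamma=\Phi(\Phi^*\Phi)^{-1}\Phi^*$, which is locally Lipschitz. A partial derivative of $\Gamma$ equals $(\mathrm{Id}-\Gamma)(\partial\Phi)(\Phi^*\Phi)^{-1}\Phi^*$ plus its adjoint. This vanishes almost everywhere, so $\Gamma$ is constant. ■

**Proposition 4** *Suppose that the model does not lie in a $k$-dimensional exponential family. Then there are $\gamma_0>0$ and a distribution $Q$ with $\mathbb E_QG<\infty$ such that $L_Q$ is regular at an interior point and*
$$f_Q(u)\ge k+\gamma_0u^2\qquad\text{for all }u\in[0,1].$$

**Proof:** In $L^2(\bar P\,dx)$ consider
$$V_\theta=\mathrm{span}\{1,\partial_1\ell_\theta,\dots,\partial_k\ell_\theta\}.$$
The spanning functions are linearly independent by Condition 3, and Lipschitz and differentiable in $\theta$ by Condition 2. Suppose that all second derivatives of $\ell_\theta$ belonged to $V_\theta$ at all interior points. By Lemma 2, $V_\theta$ would be a fixed space $V$. Integration would then give $\ell_\theta-\ell_{\theta^\circ}\in V$ for all $\theta\in\Theta_0$, so the model would lie in a $k$-dimensional exponential family.

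Hence some $\partial_a\partial_b\ell_{\theta^*}$ is outside $V_{\theta^*}$ at an interior point $\theta^*$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Applying this to expectations against bounded functions, we find a bounded $g$ with
$$\mathbb E_{\theta^*}g=0,\qquad\mathbb E_{\theta^*}[g\nabla\ell_{\theta^*}]=0,\qquad H:=\mathbb E_{\theta^*}[g\nabla^2\ell_{\theta^*}]\ne0.$$
Replacing $g$ by $-g$ if necessary, we may assume $\mathrm{Tr}(I^{-1}H)\ge0$.

Let $Q=(1+\epsilon g)P_{\theta^*}$ for a small $\epsilon>0$. Then
$$L_Q(\theta)-L_Q(\theta^*)=-D(\theta^*\|\theta)+\epsilon\,\mathbb E_{\theta^*}[g(\ell_\theta-\ell_{\theta^*})].\tag{7}$$
By regularity of $K_{\theta^*}$ and compactness, $D(\theta^*\|\theta)\ge c\|\theta-\theta^*\|^2$ on $\Theta_0$. The last expectation in (7) is $O(\|\theta-\theta^*\|^2)$, because its gradient vanishes at $\theta^*$. So for small $\epsilon$, $L_Q$ is regular at $\theta^*$ with curvature $J=I-\epsilon H$.

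The eigenvalues $\kappa_i$ of $\epsilon I^{-1}H$ are real, are not all zero, and have nonnegative sum. For small $\epsilon$ they lie in $(-1,1)$. Therefore
$$f_Q(u)=\sum_i\frac1{1-u\kappa_i}=k+u\sum_i\kappa_i+\sum_i\frac{u^2\kappa_i^2}{1-u\kappa_i}\ \ge\ k+\frac{u^2}2\sum_i\kappa_i^2.\qquad■$$

We can now prove the main theorem.

**Theorem 1** *Let the model be smooth.*

*(i) Suppose that it does not lie in a $k$-dimensional exponential family. Then there are $\gamma>0$ and a sequence $x_1,x_2,\dots$ such that, for every $\Lambda\ge1$ and every schedule with $\tau_t\le\Lambda t$,*
$$\mathcal R(P_\tau;x^n)\ge\Big(\frac k2+\frac\gamma{\Lambda^2}\Big)\log n\qquad\text{for all large }n.$$

*(ii) Let the outcomes be i.i.d. from $Q$, where $\mathbb E_QG<\infty$ and $L_Q$ is regular at an interior point. If $\tau_t/t\to\Lambda<\infty$, then almost surely*
$$\mathcal R(P_\tau;x^n)=\big(\tfrac12f_Q(1/\Lambda)+o(1)\big)\log n.$$

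**Proof:** Let $Q$ be as in (ii). Apply the strong law of large numbers to $G$, and to $\nabla\ell_\theta$ and $\nabla^2\ell_\theta$ for $\theta$ in a countable dense set. Since $G$ bounds the Lipschitz constants, $\|L_{x^t}-L_Q\|_*\to0$ almost surely. Fix a sequence with this property, and any schedule with $\tau_t\le\Lambda' t$ for some $\Lambda'$. Proposition 3(i), applied along subsequences, gives
$$Tr_T(x^t)-\tfrac12f_Q(t/T)\to0\quad\text{as }T\to\infty,\quad\text{uniformly for }\frac T{2\Lambda'}\le t\le T.$$

The last sum in (2) has $n\le T<\Lambda' n$, so it is $O(1)$. In the first sum each $T<\tau_n$ occurs once, with the index $t=t(T)$ determined by $\tau_t\le T<\tau_{t+1}$. As soon as $t\ge1$ we have $T<\Lambda'(t+1)\le2\Lambda't$. Thus
$$\mathcal R(P_\tau;x^n)=\sum_{T=1}^{\tau_n-1}\frac{f_Q\big(t(T)/T\big)+o(1)}{2T}+O(1).\tag{8}$$
If $\tau_t/t\to\Lambda$, then $t(T)/T\to1/\Lambda$, and (ii) follows.

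For (i), take $Q$ from Proposition 4 and $\Lambda'=\Lambda$. The numerators in (8) are then at least $k+\gamma_0/(4\Lambda^2)-o(1)$, so $\gamma=\gamma_0/9$ works. ■

The excess in Theorem 1 is due to the strategy. Indeed, Proposition 3(ii) with empty past shows that the minimax regret $\log S_n(\emptyset)=\sum_{T<n}r_T(\emptyset)$ is at most $(\frac k2+o(1))\log n$ in every smooth model. The next theorem shows that the restriction $\tau_t=O(t)$ cannot be relaxed.

**Theorem 2** *Let the model be smooth, let $\tau_t/t\to\infty$, and let $B<\infty$. Then*
$$\mathcal R(P_\tau;x^n)\le\Big(\frac k2+o(1)\Big)\log\tau_n,$$
*uniformly over sequences with $\sum_{i\le t}G(x_i)\le Bt$ for all $t\le n$. If $G$ is bounded, the bound holds uniformly over all sequences.*

**Proof:** Drop the last sum in (2), which is nonnegative. In the first sum, $t(T)/T\le t(T)/\tau_{t(T)}\to0$ and $\|L_{x^t}\|_*\le B$. By Proposition 3(ii), the term with index $T$ is at most $(\frac k2+o(1))/T$, uniformly over the sequences considered. Every term is also at most $\log\int\bar P\,dx$. Summing over $T<\tau_n$ proves the bound. ■

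Together the two theorems give a threshold. Take a smooth model with bounded $G$ that does not lie in a $k$-dimensional exponential family, and a schedule with $\tau_n=n^{1+o(1)}$ and $\tau_n/n\to\Lambda\in[1,\infty]$. Then $\mathcal R(P_\tau;n)\le(\frac k2+o(1))\log n$ *if and only if* $\Lambda=\infty$.

## 4 Regret Bounds for Arbitrary Models on a Finite Alphabet

We now drop the smoothness assumption and study the order of growth of the regret of SNML. Let $\mathcal X=\{1,\dots,m\}$, and let $\mathcal P$ be any nonempty compact set of probability vectors with all entries at least $\beta>0$. In this section constants depend only on $m$ and $\beta$.

For $v\in[0,\infty)^m$ let
$$F(v)=\max_{p\in\mathcal P}\langle v,\log p\rangle,$$
and let $\Pi(v)$ be the set of maximizers. The function $F$ is convex, and $\Pi(tv)=\Pi(v)$ for $t>0$. The quantity $\Delta$ depends only on the vector $N$ of counts:
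$$\Delta(N)=\log\sum_xe^{F(N+e_x)-F(N)}.$$
The *modulus of continuity of the ML estimator* is
$$\omega(\delta)=\sup\big\{\|\log p-\log p'\|_\infty:\ p\in\Pi(q),\ p'\in\Pi(q'),\ \|q-q'\|_\infty\le\delta\big\},$$
where $q$ and $q'$ range over all probability vectors.

The key fact is that the estimator cannot move across a box of counts unless SNML pays for it somewhere in that box.

**Lemma 3** *Let $N$ be a vector of counts, and let $\epsilon$ be the maximum of $\Delta$ over $N+\{0,\dots,4\}^m$. If $v,v'\in N+[0,3]^m$, $p\in\Pi(v)$ and $p'\in\Pi(v')$, then $\|\log p-\log p'\|_\infty\le C\epsilon$.*

**Proof:** Fix $p^\circ\in\Pi(N)$ and put $d(v)=F(v)-\langle v,\log p^\circ\rangle$. This function is convex and nonnegative, and $d(N)=0$. For each lattice point $N'$ of the box, Jensen's inequality gives
$$\Delta(N')+d(N')=\log\sum_xp^\circ_xe^{d(N'+e_x)}\ \ge\ \sum_xp^\circ_x\,d(N'+e_x).$$
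Hence $d(N'+e_x)\le(\epsilon+d(N'))/\beta$. Every lattice point of the box is reached from $N$ in at most $4m$ such steps, so $d\le C_1\epsilon$ at all of them. By convexity, $d\le C_1\epsilon$ on $N+[0,4]^m$.

For $v\in N+[0,3]^m$ and $p\in\Pi(v)$ we obtain
$$\log p_x\le F(v+e_x)-F(v)=\log p_x^\circ+d(v+e_x)-d(v)\le\log p^\circ_x+C_1\epsilon.$$
Thus $p_x-p_x^\circ\le C_1\epsilon\,p_x$ for all $x$. Both vectors sum to one, so $\|p-p^\circ\|_\infty\le C_1\epsilon$, and $\|\log p-\log p^\circ\|_\infty\le C_1\epsilon/\beta$. The same holds for $p'$. ■

**Theorem 3** *There are $c,C>0$, depending only on $m$ and $\beta$, such that for all integers $1\le s\le n$,*
$$c\,s\,\omega(1/s)\Big(1+\log\frac ns\Big)-C\ \le\ \mathcal R(P_{\rm SNML};n)\ \le\ \sum_{t=1}^n\omega(1/t).$$

**Proof:** *Upper bound.* Let $N$ have total $t\ge1$, and take $p\in\Pi(N)$ and $p'\in\Pi(N+e_x)$. The two empirical distributions differ by at most $1/(t+1)$, so
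$$F(N+e_x)-F(N)\le\log p'_x\le\log p_x+\omega\big(1/(t+1)\big).$$
Hence $\Delta(N)\le\omega(1/(t+1))$. This also holds for $t=0$, since every $p\in\mathcal P$ belongs to $\Pi(p)$. Now use (1).

*Lower bound.* Take $q,q'$ with $\|q-q'\|_\infty\le1/s$, and maximizers $p,p'$ for them. Call $g=\|\log p-\log p'\|_\infty$ their *gap*. Choose a maximizer at the midpoint of $q$ and $q'$. One of the two halves of the segment then has gap at least $g/2$. Repeating this gives nested segments $[q_j,q_j']$ of length at most $2^{-j}/s$ and gap at least $2^{-j}g$. Let $q^*$ be their common point.

For $t\ge1$, let $j\ge0$ be the least integer with $2^js\ge t$. Then $tq_j$ and $tq'_j$ are within distance 1 of $tq^*$ in each coordinate, and their gap is at least $\frac g2\min\{1,s/t\}$. Apply Lemma 3 to the box with corner $\max\{\lfloor tq^*\rfloor-1,0\}$, taken coordinatewise. It yields a vector of counts $N_t$ with
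$$N_t-\lfloor tq^*\rfloor\in\{-1,\dots,4\}^m,\qquad\Delta(N_t)\ge c_1g\min\{1,s/t\}.$$

Divide the indices $t\le n-4m-1$ into $m6^m$ classes, according to the offset $N_t-\lfloor tq^*\rfloor$ and the residue of $t$ modulo $m$. Within a class the vectors $N_t$ are nondecreasing in every coordinate. They are distinct, because some coordinate of $q^*$ is at least $1/m$. Their totals are less than $n$. So one sequence of length $n$ has all of them as counts of proper prefixes. By (1) and $\Delta\ge0$, the best class gives
$$\mathcal R(P_{\rm SNML};n)\ge\frac{c_1g}{m6^m}\sum_{t=1}^{n-4m-1}\min\{1,s/t\}.$$
Since $g\le\log(1/\beta)$, extending the sum to $t=n$ costs only a constant. The extended sum is at least $s\big(1+\log\frac ns-\log2\big)$, which is at least $0.3\,s(1+\log\frac ns)$. Taking the supremum over $g$ finishes the proof. ■

By compactness, $\omega(\delta)\to0$ as $\delta\to0$ exactly when every $\Pi(q)$ is a single point. Theorem 3 therefore has the following consequences for the worst-case regret of SNML.

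- It is $\Theta(n)$ if some probability vector $q$ has two maximizers, and $o(n)$ otherwise.
- For $0<\alpha<1$, it is $O(n^{1-\alpha})$ if and only if $\omega(\delta)=O(\delta^\alpha)$. It is $\Theta(n^{1-\alpha})$ if $\omega(\delta)=\Theta(\delta^\alpha)$.
- It is $O(\log n)$ if the ML estimator is Lipschitz. Otherwise its ratio to $\log n$ tends to infinity.

By contrast, the minimax regret on a finite alphabet is always $O(\log n)$.

## 5 Examples

### 5.1 Bernoulli Distribution with Erasures

Let $\mathcal X=\{-,0,+\}$, $P_\theta(0)=\frac12$ and $P_\theta(\pm)=(1\pm\theta)/4$, with $|\theta|\le\frac12$. On the sequence $0,0,\dots$ every parameter maximizes the likelihood. Hence $\Delta=\log(\frac12+\frac38+\frac38)$ in every round, and SNML has regret $n\log\frac54$.

The ML strategy, which predicts with the current ML estimate, incurs no regret on zeros. On the remaining outcomes it faces a compact Bernoulli model. Its worst-case regret is thus $O(\log n)$, by Theorem 1 of Kotłowski and Grünwald (2011).

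This model is convex in the mean-value parameters of the trinomial family. So is the two-dimensional model $\{p:\frac14\le p_0\le\frac12,\ p_\pm\ge\frac18\}$, on which SNML also has linear regret by Theorem 3. Kotłowski and Grünwald treat convexity in the natural and mean-value parameters as interchangeable. For $k\ge2$ the two notions differ, and their Theorem 4 requires the former.

### 5.2 Every Polynomial Rate on Three Letters

For $b>2$ let
$$P_\theta(0)=\tfrac12e^{-|\theta|^b},\qquad P_\theta(\pm)=\big(1-P_\theta(0)\big)\frac{1\pm\theta}2,\qquad|\theta|\le a.$$
The second derivatives of $\ell_\theta(\pm)$ are continuous and equal $-1$ at zero. Choose $a\le\frac12$ so small that they are at most $-\frac12$ throughout. Together with the uniform convexity of $|\theta|^b$, this gives for all three letters
$$\big(\partial\ell_{\theta}(x)-\partial\ell_{\theta'}(x)\big)(\theta'-\theta)\ge c|\theta-\theta'|^b.$$
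Let $\theta,\theta'$ be the ML estimates for $q,q'$. Adding their first-order optimality conditions yields $c|\theta-\theta'|^b\le C\|q-q'\|_\infty|\theta-\theta'|$. So $\omega(\delta)=O(\delta^{1/(b-1)})$.

Conversely, the estimate is $0$ for $q=e_0$. For $q'=(1-\delta)e_0+\delta e_+$ it solves $b\theta^{b-1}=\delta(1+o(1))$. Thus $\omega(\delta)=\Theta(\delta^{1/(b-1)})$, and
$$\mathcal R(P_{\rm SNML};n)=\Theta\big(n^{(b-2)/(b-1)}\big).$$
Every exponent in $(0,1)$ occurs. The choice $b=4$ gives an analytic model with a unique ML estimator and regret $\Theta(n^{2/3})$.

### 5.3 Gaussian Distribution, Constrained Mean

Let the mean of a Gaussian with identity covariance range over a compact set $\Theta_0\subset\mathbb R^k$. If $\Theta_0$ is convex, SNML has regret at most $\frac k2\log n+O(1)$, by Theorem 4 of Kotłowski and Grünwald. If it is not, some point $y$ has two nearest points $\theta\ne\theta'$ in $\Theta_0$ (Motzkin, 1935). On the sequence $y,y,\dots$ both maximize the likelihood, so in every round
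$$\Delta\ge\log\int\max\{P_\theta,P_{\theta'}\}\,dx>0.$$
Every nonconvex compact set of means therefore gives linear regret.

To see the effect of lookahead, take the means $(\cos\theta,\sin\theta)$ with $|\theta|\le1$. Let $Q$ be Gaussian with identity covariance and mean $(\rho,0)$, where $0<\rho<1$. Then $I=1$ and $J=\rho$. If $\tau_t/t\to\Lambda$, Theorem 1(ii) gives the regret
$$\Big(\frac{\Lambda}{2(\Lambda-1+\rho)}+o(1)\Big)\log n.$$
For small $\rho$, a forecaster that always looks as far ahead as it has already played ($\Lambda=2$) pays almost twice the minimax regret.

### 5.4 Cauchy Distribution

Consider the Cauchy location family with $|\theta|\le1$ and the sequence $2,-2,2,-2,\dots$. Each pair of outcomes has likelihood proportional to $(\theta^4-6\theta^2+25)^{-1}$, which is maximal at both $\theta=1$ and $\theta=-1$. As in Section 5.3, SNML pays a constant after every pair, so its regret is linear. The model is smooth and $G$ is bounded. By Theorem 2, the schedule $\tau_t=\lceil t\log(t+2)\rceil$ has regret at most $(\frac12+o(1))\log n$ on all sequences.

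## 6 SNML and Exponential Families without Smoothness

Theorem 1 leaves open whether a non-smooth model could escape the lower bound. On a finite alphabet it cannot, because logarithmic regret for SNML itself forces enough smoothness.

A set has *positive reach* if every point in some neighborhood of it has a unique nearest point in it. We use the following theorem of Lytchak (2005, Proposition 1.4; see also Lytchak, 2023): *a connected subset of positive reach of a Riemannian manifold, if it is a topological manifold, is a $C^{1,1}$ submanifold.* Here $C^{1,1}$ means that the charts have Lipschitz derivatives.

**Theorem 4** *Let $\mathcal X$ be finite, and let $\Theta_0\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $\theta\mapsto P_\theta$ be continuous and one-to-one on $\Theta_0$, with all probabilities positive. If the model does not lie in a $k$-dimensional exponential family, then*
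$$\liminf_{n\to\infty}\frac{\mathcal R(P_{\rm SNML};n)}{\log n}>\frac k2.$$

**Proof:** Assume that the lower limit is at most $k/2$. We show that the model lies in a $k$-dimensional exponential family. By Theorem 3, $s\,\omega(1/s)$ is bounded. So $\Pi(q)=\{\pi(q)\}$ for a Lipschitz map $\pi$ from the simplex to $\mathcal P$.

*Step 1: $\pi$ is constant along rays.* If $\pi(q)=p$, then $p$ maximizes both $\langle q,\log\cdot\rangle$ and $\langle p,\log\cdot\rangle$. Hence $\pi=p$ on the segment $[p,q]$. We claim that, for $q\neq p$, this persists beyond $q$ as long as the ray stays in the open simplex. The argument follows the one of Federer (1959) for Euclidean projections.

By continuity, it suffices to extend the segment slightly past any point $q_0\ne p$ of the open simplex with $\pi(q_0)=p$. Solve $\dot q=q-\pi(q)$ from $q_0$ for a short time $\sigma_1>0$. Let $q_1$ be the endpoint and $p_1=\pi(q_1)$. The curve
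$$\sigma\mapsto p_1+e^{\sigma-\sigma_1}(q_1-p_1),\qquad\sigma\le\sigma_1,$$
lies in $[p_1,q_1]$, where $\pi=p_1$, so it solves the same equation. The equation is Lipschitz, so its solutions are unique, and the curve passes through $q_0$ at $\sigma=0$. Hence $p_1=p$ and $q_1=p+e^{\sigma_1}(q_0-p)$, which is the required extension.

*Step 2: $\mathcal P$ has positive reach in $\mathbb R^m$.* Let $y\notin\mathcal P$, let $p$ be a Euclidean nearest point to $y$, and put $v=(y-p)/\|y-p\|$. For all $p'\in\mathcal P$,
$$\langle v,p'-p\rangle\le\frac{\|p'-p\|^2}{2\|y-p\|},\tag{9}$$
with equality if $p'$ is also a nearest point. Define $w_x=p_x(v_x-\langle p,v\rangle)$. Then $\sum_xw_x=0$ and $|w_x|\le2p_x$, so $p+sw$ is in the open simplex for $0\le s\le\frac14$. Expanding the logarithm gives
$$\langle p+sw,\log p'-\log p\rangle=-D(p\|p')+s\langle v,p'-p\rangle+s\,O(\|p'-p\|^2).\tag{10}$$
Moreover, $\frac12\|p'-p\|^2\le D(p\|p')\le C\|p'-p\|^2$. The constants here depend only on the model.

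By (9), the expression (10) is nonpositive for all $p'$ when $s>0$ is small. Thus $\pi(p+sw)=p$ for small $s$. By Step 1 this also holds for $s=\frac14$. Substituting $s=\frac14$ in (10) gives $\langle v,p'-p\rangle\le C_2\|p'-p\|^2$ for all $p'\in\mathcal P$, with $C_2$ independent of $y$. So equality in (9) with $p'\ne p$ is impossible when $\|y-p\|<1/(2C_2)$.

*Step 3: the interior of the model is $C^{1,1}$.* The parameterization is a homeomorphism onto $\mathcal P$. Hence the image $\mathcal P^\circ$ of the interior of $\Theta_0$ is a connected topological $k$-manifold, relatively open in $\mathcal P$. By Step 2 it has positive reach in the open set $\mathbb R^m\setminus(\mathcal P\setminus\mathcal P^\circ)$. By Lytchak's theorem it is a $C^{1,1}$ submanifold.

Take a bi-Lipschitz $C^{1,1}$ chart $\eta\mapsto p_\eta$ on a ball of $\mathbb R^k$, and write $\ell_\eta=\log p_\eta$. The space $V_\eta=\mathrm{span}\{1,\partial_1\ell_\eta,\dots,\partial_k\ell_\eta\}$ has dimension $k+1$ and depends only on the point $p_\eta$. By Rademacher's theorem, $\nabla\ell_\eta$ is differentiable at almost every $\eta$.

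*Step 4: the model has no curvature.* Suppose that at a point of differentiability $\eta^*$ some second derivative of $\ell$ is outside $V_{\eta^*}$. Write $p^*=p_{\eta^*}$, and construct $g$ and $Q=(1+\epsilon g)p^*$ as in Proposition 4. The last expectation in (7) is $O(\|p-p^*\|^2)$ for $p\in\mathcal P$: near $p^*$ by the chart, and elsewhere because it is bounded. So $\pi(Q)=p^*$ for small $\epsilon$. The eigenvalue computation in that proposition shows that $J=I-\epsilon H$ is positive definite and that $\mathrm{Tr}(IJ^{-1})>k$.

Let $s_x=\nabla\ell_{\eta^*}(x)$. Consider count vectors $N=tQ+b$ with $b$ bounded, and put $\sigma_b=\sum_xb_xs_x$. Since $\pi$ is Lipschitz, the maximizer for $N$ is $p_\eta$ with $\eta=\eta^*+\zeta/t$ and $\zeta$ bounded. Uniformly for bounded $b$ and $\zeta$,
$$\langle N,\ell_\eta-\ell_{\eta^*}\rangle=\frac1t\Big(\sigma_b^\top\zeta-\frac12\zeta^\top J\zeta\Big)+o(1/t).$$
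Maximizing over $\zeta$ gives $F(N)=\langle N,\ell_{\eta^*}\rangle+\sigma_b^\top J^{-1}\sigma_b/(2t)+o(1/t)$. Apply this to $b$ and to $b+e_x$, and use $\sum_xp^*_xs_x=0$:
$$e^{\Delta(N)}=\sum_xp_x^*\exp\Big\{\frac{2s_x^\top J^{-1}\sigma_b+s_x^\top J^{-1}s_x}{2t}+o(1/t)\Big\}=1+\frac{\mathrm{Tr}(IJ^{-1})}{2t}+o(1/t).$$
There is a data sequence whose counts at time $t$ are $tQ+O(1)$: pass through $\lfloor Q\rfloor,\lfloor2Q\rfloor,\dots$ one letter at a time. By (1), its regret is $(\frac12\mathrm{Tr}(IJ^{-1})+o(1))\log n$. This contradicts our assumption.

Hence all second derivatives of $\ell$ lie in $V_\eta$ almost everywhere. By Lemma 2, $V_\eta$ is constant on each chart, and so equals a fixed space $V$ on the connected set $\mathcal P^\circ$. Integration gives $\log p-\log p'\in V$ for $p,p'\in\mathcal P^\circ$, and by continuity for all $p,p'\in\mathcal P$. The model therefore lies in a $k$-dimensional exponential family. ■

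For $k=1$ this gives a complete characterization. A continuous arc in a one-dimensional exponential family is a compact interval of natural parameters, so the bound of Kotłowski and Grünwald applies to it. Thus, for the one-parameter models of Theorem 4, SNML has worst-case regret at most $(\frac12+o(1))\log n$ *if and only if* the model lies in a one-dimensional exponential family. For $k\ge2$ the exponential structure is necessary but not sufficient, as Section 5.1 shows.

## 7 Conclusions and Further Work

The guarantee of Kotłowski and Grünwald for SNML extends to no smooth compact model outside exponential families, and on finite alphabets to no continuously parameterized one with positive probabilities. In smooth non-exponential models, the leading constant stays above $k/2$ for every nondecreasing horizon of order $t$. With bounded derivatives of the log-likelihood, a slightly superlinear horizon restores it. On finite alphabets, the regret of SNML measures the instability of the ML estimator and can be polynomial or linear.

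Two questions remain. First, does Theorem 2 hold for all data sequences when $G$ is unbounded? Second, for $k\ge2$, which nonconvex subsets of an exponential family on a finite alphabet still allow SNML to attain the constant $k/2$?
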